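\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HY}{\mathbb{HY}}
\newcommand{\gml}{g_{\mathrm{ML}}(Q)}

\begin{document}

\title{Phylogenies with long branches:\\
A short proof of logarithmic reconstruction\\
beyond the Kesten--Stigum bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The amount of sequence data needed to recover an evolutionary tree depends on how
well ancestral states can be inferred from the leaves. Linear ancestral estimators
work for branch lengths up to the Kesten--Stigum bound $\ln\sqrt2$. Mossel, Roch
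and Sly showed that tree reconstruction can go further: for every $g<\ln 2$, under
the symmetric model with sufficiently many states, a complete binary phylogeny
with $n$ leaves and branch lengths in a fixed interval $(f,g)$, $f>0$, can be
recovered from $O(\log n)$ sites. Their proof relies on Mossel's analysis of diluted
subtrees in percolation.

Here we give a short proof whose only outside ingredient is Hoeffding's inequality.
Each ancestor receives an integer score, namely the sum of its children's scores
minus one, clipped to a fixed interval. A one-step induction shows that the score
remains informative at every height, and siblings are then recognized from
$2\times2$ minors of the covariance matrix of the scores. The proof gives an explicit
alphabet size and applies to any equal-input model with one rare state. We also
include a direct proof of the companion polynomial lower bound.
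\end{abstract}

\section{Introduction}

\paragraph{Background.}
In the usual probabilistic model of molecular evolution, a character with $q$
possible states is passed down a binary tree. Along an edge $e$ it mutates for a
time $\tau_e$, the branch length, according to a rate matrix $Q$. Different sites
of a sequence are independent copies of this process, and only the $n$ leaves are
observed. Two inference problems arise (precise definitions are in
Section~\ref{section:definitions}):
\begin{enumerate}
\item \textbf{Phylogenetic Tree Reconstruction (PTR).} The tree is unknown, and
we must find its topology from $k$ sites.
\item \textbf{Ancestral State Reconstruction (ASR).} The tree is known, and we must
guess the root state at one site, with an advantage that persists as the tree
gets deeper.
\end{enumerate}

\paragraph{Reconstruction thresholds.}
Scale time so that the second eigenvalue of $Q$ is $-1$. Estimators that are linear
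in the leaf counts solve ASR for branch lengths below $\ln\sqrt2$, the
Kesten--Stigum (KS) bound, and fail above it~\cite{KS66,MP03}. Other estimators may
do better. Mossel~\cite{Mos01} proved that ASR is solvable at any given length below
$\ln2$ for the symmetric model with $q$ large, and also for sufficiently asymmetric
two-state models. For the symmetric model the KS bound already fails to be tight
when $q\ge5$~\cite{Sly08}. Recently Lee~\cite{Lee26} showed that, below $\ln 2$ and as
$q\to\infty$, a broad class of noise at the leaves has no asymptotic effect on the
root posterior. That work concerns a known tree, and it identifies an ancestral
state by finding the state in two different branches.

\paragraph{Steel's conjecture.}
With branch lengths bounded above and below, polynomially many sites suffice for
PTR~\cite{ESSW99}. Steel~\cite{Ste01} predicted that, for the two-state symmetric
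model, $O(\log n)$ sites suffice below the ASR threshold. This was confirmed
in~\cite{Mos04,DMR11} and extended to reversible models below the KS bound
in~\cite{Roc11}. Mossel, Roch and Sly~\cite{MRS11} were the first to cross the KS
bound. Their main theorem gives $k=O(\log n)$ on complete binary trees for branch
lengths up to any $g<\ln2$, under the symmetric model with $q$ large. They also
showed that polynomially many sites are necessary above the ASR threshold.

Their proof of the upper bound is the only one we know of. It estimates an ancestor
by searching for a diluted binary subtree, one that doubles every $l$ levels, whose
leaves all have the same state. The two probability bounds that make this estimator
work are quoted from~\cite{Mos01} and carried over to unequal branch lengths by
domination. The estimator is randomized so that its error acts as an additional
edge. The tree is then built from logarithmic distance estimates, using a diameter
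test, a four-point test and two lemmas from~\cite{ESSW99}.

\paragraph{Our contributions.}
We prove the theorem of~\cite{MRS11} from first principles, in two steps.
\begin{itemize}
\item We record only whether each leaf is in state $1$, and pass a single integer
up the tree by the rule
\[
Z_{\mathrm{parent}}=\min\bigl\{N^2,\ (Z_{\mathrm{left}}+Z_{\mathrm{right}}-1)_+\bigr\},
\]
where $N$ is a constant and $x_+=\max\{x,0\}$. The mean of $Z$ is at least $N$ at a
vertex in state $1$, and the mean of $9^Z$ is at most $2$ at a vertex in any other
state. Each bound passes from children to parent in a few lines. This replaces the
diluted subtrees, the percolation estimates, the domination and the randomization.
\item Two vertices of equal height are siblings exactly when their covariances with
the remaining vertices of that height are proportional. We test this with
$2\times2$ minors. Since no logarithms are taken, distant pairs cause no trouble
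and no diameter test is needed.
\end{itemize}
Separately, we prove the lower bound of~\cite{MRS11} without quoting the robust
reconstruction theorem of Janson and Mossel~\cite{JM04}.

Several ideas are borrowed. That a rare state can be detected up to $\ln 2$ is
Mossel's discovery~\cite{Mos01}. Without its cap, our recursion is the one studied
by Collet, Eckmann, Glaser and Martin~\cite{CEGM84} and by Derrida and
Retaux~\cite{DR14} in the theory of disordered systems, where means and exponential
moments are the usual tools. We have not seen it used as an ancestral estimator.
Building the tree one level at a time from estimated ancestral sequences goes back
to~\cite{Mos04}. The sibling test is the classical tetrad condition, a multiplicative
form of the four-point condition; see~\cite{CTAW11,ACH11} for closely related tests
in latent tree models.

\paragraph{Organization.}
Section~\ref{section:definitions} fixes notation and states the theorems.
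Section~\ref{section:upper} contains the whole proof of the main theorem.
Section~\ref{section:lower}, which is independent of it, treats the lower bound.

\section{Definitions and Results}\label{section:definitions}

\subsection{Basic Definitions}

Our setting is that of~\cite{MRS11}.

\begin{definition}[Homogeneous Phylogeny]
A \emph{homogeneous phylogeny} is a rooted complete binary tree whose $n=2^h$ leaves
are labeled by $[n]=\{1,\dots,n\}$ and whose edges have positive lengths $\tau_e$,
not necessarily equal. We write $\tau(u,v)$ for the total length of the path between
$u$ and $v$. The \emph{height} of a vertex is the number of edges from it down to a
leaf. The class $\HY^{f,g}$ consists of the homogeneous phylogenies with
$f<\tau_e<g$ for every $e$.
\end{definition}

\begin{definition}[GTR Model]
Let $\pi$ be a positive probability vector on $[q]$, $q\ge2$. A \emph{general
time-reversible} (GTR) rate matrix $Q$ has positive off-diagonal entries and zero row
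sums, and satisfies $\pi_iQ_{ij}=\pi_jQ_{ji}$. It is scaled so that its largest nonzero
eigenvalue is $-1$. A \emph{site} is a random assignment $(s_v)$ of states to the
vertices. The root state has law $\pi$, and states are passed down the edges
independently, edge $e$ using the transition matrix $e^{\tau_eQ}$.
\end{definition}

\begin{example}[Equal-Input and Symmetric Models]
The \emph{equal-input model} has $Q_{ij}=\pi_j-\one\{i=j\}$, so that
\begin{equation}\label{eq:channel}
(e^{\tau Q})_{ij}=e^{-\tau}\one\{i=j\}+(1-e^{-\tau})\pi_j .
\end{equation}
When $\pi$ is uniform this is the \emph{$q$-state symmetric} (or Potts) model.
\end{example}

\begin{definition}[Phylogenetic Reconstruction]
Fix $Q$. PTR on a class of phylogenies is \emph{solvable with sequence length $k(n)$}
if some algorithm, given the leaf states at $k=k(n)$ independent sites, runs in time
polynomial in $n$ and $k$ and returns the leaf-labeled tree, with its root suppressed,
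with probability tending to $1$ as $n\to\infty$, uniformly over the class.
\end{definition}

\begin{definition}[Ancestral Reconstruction]\label{def:asr}
Fix $Q$ and give every edge of the complete binary tree of height $h$ length $\tau$.
Let $\mu_h^i$ be the law of the leaf states given root state $i$, and put
\[
\mu_h=\sum_i\pi_i\mu_h^i,\qquad
\eps_h=\max_i\|\mu_h^i-\mu_h\|_{\mathrm{TV}}.
\]
ASR is \emph{unsolvable} at $\tau$ if $\eps_h\to0$. If there is a length below which
ASR is solvable and above which it is unsolvable, that length is denoted by $\gml$.
\end{definition}

\subsection{Results}

\paragraph{Positive result.}
The first assertion below is Theorem~1 of~\cite{MRS11}, with an explicit value of $R$.

\begin{theorem}[Logarithmic Sequences Suffice up to $\ln2$]\label{thm:upper}
Let $0<f<g<\ln2$, and set
\[
N=\left\lceil\frac{2}{2e^{-g}-1}\right\rceil,\qquad R=9^{N^2}.
\]
For every $q\ge R$, PTR on $\HY^{f,g}$ under the $q$-state symmetric model is solvable
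with $k=O(\log n)$. More generally, this holds under every equal-input model with
$\pi_1\le1/R$. The implied constant depends only on $f$, $g$ and $\pi_1$.
\end{theorem}

\begin{remark}[Two States]
Every two-state GTR model is an equal-input model. Logarithmic reconstruction beyond
the KS bound therefore occurs even on a binary alphabet, provided one state is rare
enough. We have made no attempt to optimize $R$.
\end{remark}

\paragraph{Negative result.}
The next statement is Theorem~3 of~\cite{MRS11}. Since ASR is solvable below
$\ln\sqrt2$~\cite{KS66,MP03}, its hypotheses hold for every $\tau>\gml$, which gives
Theorem~2 of that paper.

\begin{theorem}[Polynomial Sequences Are Needed without ASR]\label{thm:lower}
Let $Q$ be a GTR rate matrix, let $\tau>\ln\sqrt2$, and suppose that ASR is unsolvable
at $\tau$. There is $\alpha>0$ such that any algorithm using $k\le n^\alpha$ sites, even
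one that knows $Q$ and $\tau$, succeeds with probability $O(n^{-\alpha})$ on some
homogeneous phylogeny with $n$ leaves and all edge lengths equal to $\tau$.
\end{theorem}

For symmetric models ASR is unsolvable at every $\tau>\ln2$~\cite{Mos01}, so the
constant $\ln2$ in Theorem~\ref{thm:upper} is best possible.

\section{Upper Bound for a Rare State}\label{section:upper}

Throughout this section we assume the hypotheses of Theorem~\ref{thm:upper} and write
$p=\pi_1$ and $\theta=\frac12+\frac1N$. Thus $p\le9^{-N^2}$, with $p=1/q$ in the
symmetric model. The choice of $N$ gives $N\ge3$ and $\theta\le e^{-g}<1$.

\subsection{Root Estimator}

\paragraph{Reduction to Two States.}
Let $\sigma_v=\one\{s_v=1\}$. If $e$ joins $v$ to its child $a$, then
by~\eqref{eq:channel}
\begin{equation}\label{eq:edge}
\prob[\sigma_a=1\mid s_v]=p+e^{-\tau_e}(\sigma_v-p).
\end{equation}
The right side depends on $s_v$ only through $\sigma_v$. Hence $(\sigma_v)$ is itself a
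Markov process on the tree, with $\prob[\sigma_v=1]=p$ and
\begin{equation}\label{eq:bounds}
\prob[\sigma_a=1\mid\sigma_v=1]\ge\theta,\qquad
\prob[\sigma_a=1\mid\sigma_v=0]\le p.
\end{equation}

\paragraph{Scores.}
A leaf $v$ has \emph{score} $Z_v=N^2\sigma_v$. A vertex $v$ with children $a,b$ has score
\begin{equation}\label{eq:score}
Z_v=\min\bigl\{N^2,\ (Z_a+Z_b-1)_+\bigr\}.
\end{equation}
So $Z_v$ is an integer in $[0,N^2]$, computed from the leaves below $v$ without
reference to the branch lengths. The cap limits the score that a stray mutation to
state $1$ can produce, and the subtraction wears that score away. A vertex that really
is in state $1$ passes this state to more than one child on average, which makes up for
both losses.

\begin{proposition}[Scores Detect the Rare State]\label{prop:score}
Every vertex $v$ satisfies
\[
\E[Z_v\mid\sigma_v=1]\ge N
\qquad\text{and}\qquad
\E[9^{Z_v}\mid\sigma_v=0]\le2.
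\]
\end{proposition}

\begin{proof}
Both bounds are clear at a leaf. Assume them at the children $a,b$ of $v$. By the
Markov property, $Z_a$ and $Z_b$ are independent given $\sigma_v$, and $Z_a$ is
independent of $\sigma_v$ given $\sigma_a$. So~\eqref{eq:bounds} and $0\le Z_a\le N^2$ give
\[
\E[Z_a\mid\sigma_v=1]\ge\theta N,\qquad
\E[9^{Z_a}\mid\sigma_v=0]\le2+p\,9^{N^2}\le3,
\]
and the same holds for $b$.

For the first bound, let $F(x,y)=x+y-xy/N^2$ on $[0,N^2]^2$. This function is
nondecreasing in each variable, so $F(x,y)\le F(N^2,N^2)=N^2$. Also $F(x,y)\le x+y$.
Hence $Z_v\ge F(Z_a,Z_b)-1$. By conditional independence, the mean of $F(Z_a,Z_b)$ is
$F$ evaluated at the two means, and therefore
\[
\E[Z_v\mid\sigma_v=1]\ \ge\ F(\theta N,\theta N)-1\ =\ (N+2)-\theta^2-1\ \ge\ N.
\]

For the second bound, \eqref{eq:score} gives $9^{Z_v}\le1+9^{Z_a}9^{Z_b}/9$, so
\[
\E[9^{Z_v}\mid\sigma_v=0]\ \le\ 1+\frac{3\cdot3}{9}\ =\ 2.\qedhere
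\]
\end{proof}

Since $z\le9^z-1$ for $z\ge0$, the second bound implies $\E[Z_v\mid\sigma_v=0]\le1$.
Consequently, at every vertex,
\begin{equation}\label{eq:gap}
\Delta_v:=\E[Z_v\mid\sigma_v=1]-\E[Z_v\mid\sigma_v=0]\ \ge\ N-1\ \ge\ 2.
\end{equation}

\subsection{Reconstruction Algorithm}

\paragraph{Covariances.}
Let $u\ne v$ have the same height, and let $w$ be their most recent common ancestor.
Since $\sigma_u$ takes only two values, $\E[Z_u-\E Z_u\mid\sigma_u]=\Delta_u(\sigma_u-p)$.
Applying~\eqref{eq:edge} along the path from $w$ to $u$ gives
\[
\E[Z_u-\E Z_u\mid\sigma_w]=\Delta_u\,e^{-\tau(w,u)}(\sigma_w-p),
\]
and likewise for $v$. The two scores are independent given $\sigma_w$, so
\begin{equation}\label{eq:cov}
C(u,v):=\operatorname{Cov}(Z_u,Z_v)=p(1-p)\,\Delta_u\Delta_v\,e^{-\tau(u,v)}.
\end{equation}

\paragraph{Sibling Test.}
For four distinct vertices of the same height, define
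\[
D(a,b;c,d)=C(a,c)\,C(b,d)-C(a,d)\,C(b,c),
\]
and set $\gamma=p^2(1-p)^2(1-e^{-4f})>0$.

\begin{lemma}[Minors Identify Siblings]\label{lem:sibling}
Let $a\ne b$ have the same height. If they are siblings, then $D(a,b;c,d)=0$ for all
$c,d$. If they are not, then $D(a,b;c,d)\ge\gamma$ for some $c,d$.
\end{lemma}

\begin{proof}
By~\eqref{eq:cov}, $D(a,b;c,d)=C(a,c)\,C(b,d)\,(1-e^{-t})$, where
\[
t=\tau(a,d)+\tau(b,c)-\tau(a,c)-\tau(b,d).
\]
If $a,b$ are siblings, all four paths go through their parent, and $t=0$. Otherwise let
$c$ be the sibling of $a$ and $d$ the sibling of $b$. Then $t$ is twice the distance
between the parents of $a$ and $b$. These parents are at least two edges apart, so
$t\ge4f$. Finally, \eqref{eq:gap} and~\eqref{eq:cov} show that $C(a,c)$ and $C(b,d)$ are
each at least $4e^{-2g}p(1-p)\ge p(1-p)$.
\end{proof}

\paragraph{Algorithm.}
Take $k$ even and let $Z_v^i$ be the score of $v$ at site $i$. We estimate $C(u,v)$ by
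\[
\widehat C(u,v)=\frac1k\sum_{j=1}^{k/2}
\bigl(Z_u^{2j-1}-Z_u^{2j}\bigr)\bigl(Z_v^{2j-1}-Z_v^{2j}\bigr),
\]
and define $\widehat D$ from $\widehat C$ as $D$ is defined from $C$. The procedure
appears in Figure~\ref{fig:algo}. Its only parameter is $N$. Working with the integers
$k\widehat C$ and $k^2\widehat D$, it takes $O(n^4+kn^2)$ arithmetic operations.

\begin{figure}[ht]
\centering
\framebox{\begin{minipage}{0.92\textwidth}\small
\textbf{Algorithm}\\
\textit{Input:} the leaf states at $k$ sites.\\
\textit{Output:} a leaf-labeled tree.
\begin{itemize}
\item Start with $U$ equal to the set of leaves, and compute their scores at each site.
\item While $|U|\ge4$:
\begin{enumerate}
\item \textbf{Pairing.} Each $a\in U$ chooses a vertex $b\in U\setminus\{a\}$ minimizing
\[
\max\bigl\{\widehat D(a,b;c,d)\ :\ c,d\in U\setminus\{a,b\},\ c\ne d\bigr\}.
\]
If some choice is not mutual, stop and return an arbitrary tree.
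\item \textbf{Scoring.} Give each pair a parent, compute its score at each site
by~\eqref{eq:score}, and replace $U$ by the set of these parents.
\end{enumerate}
\item Join the last two vertices by an edge.
\end{itemize}
\end{minipage}}
\caption{Reconstruction from scores.}\label{fig:algo}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Hoeffding's inequality~\cite{Hoe63} states that an average of $m$ independent variables
with values in an interval of length $\ell$ differs from its mean by $\eta$ or more
with probability at most $2e^{-2m\eta^2/\ell^2}$. For distinct vertices $u,v$ of the
same height in the true tree, $\widehat C(u,v)$ is an average of $k/2$ independent
variables with mean $C(u,v)$ and values in $[-N^4/2,N^4/2]$. There are fewer than $n^2$
such pairs. Take
\[
\eta=\frac{\gamma}{4N^4},\qquad k\ge48\,N^{16}\gamma^{-2}\ln n .
\]
Then, except with probability at most $2n^2e^{-k\eta^2/N^8}\le2/n$, all these pairs
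satisfy $|\widehat C-C|<\eta$. This event is defined by the true tree and the data, and
does not refer to the algorithm. Assume that it holds. Since
$|C|,|\widehat C|\le N^4/2$, every quadruple of equal height satisfies
\[
|\widehat D-D|<2N^4\eta=\gamma/2 .
\]

Suppose that $U$ is a level of the true tree and carries the true scores, as it does at
the start. By Lemma~\ref{lem:sibling}, the maximum in the pairing step is less than
$\gamma/2$ when $b$ is the sibling of $a$, and greater than $\gamma/2$ otherwise. So every
vertex chooses its sibling, and the scoring step produces the next level of the true
tree with its true scores. By induction, the algorithm returns the true tree with its
root suppressed.
\end{proof}

\section{Lower Bound for GTR Models}\label{section:lower}

Theorem~\ref{thm:lower} follows from the next lemma by the counting argument
of~\cite{MRS11}, which builds on~\cite{Mos03,Mos04}. In~\cite{MRS11} the decay is deduced
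from the main theorem of~\cite{JM04}. We obtain it by expanding the likelihood recursion
around its uninformative fixed point. This is a standard method; compare~\cite{JM04,Sly08}.
We use the notation of Definition~\ref{def:asr}, and all constants depend only on $Q$ and
$\tau$.

\begin{lemma}[Exponential Loss of Information]\label{lem:decay}
Under the hypotheses of Theorem~\ref{thm:lower}, $\eps_h=O(2^{-\beta h})$ for some
$\beta\in(0,1]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=2^h$, $\alpha=\beta/4$ and $r=\lceil\alpha h\rceil$, with $h$ large enough that
$r\ge2$. Split the leaves into $2^r$ fixed labeled subtrees of height $h-r$. In assembling
these into a homogeneous phylogeny, we may give the first subtree any of the others as
its sibling. This yields $2^r-1$ phylogenies with distinct unrooted topologies.

Given the states at their roots, the subtrees have independent leaf patterns, each with
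law within $\eps_{h-r}$ of $\mu_{h-r}$ in total variation. So under each of our phylogenies
the law of the data is within $k2^r\eps_{h-r}$ of one and the same product measure $\nu$.
On data drawn from $\nu$, one of the $2^r-1$ topologies is returned with probability at most
$1/(2^r-1)$. On the corresponding phylogeny the success probability is at most
\[
\frac1{2^r-1}+k2^r\eps_{h-r}
=O\bigl(n^{-\alpha}+n^{2\alpha-\beta(1-\alpha)}\bigr)=O(n^{-\alpha}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Equip $\mathbb R^q$ with the inner product $\langle x,y\rangle=\sum_i\pi_ix_iy_i$ and its
norm. Vectors are multiplied coordinatewise, and $\one$ is the all-ones vector. For a leaf
pattern $\xi$ with law $\mu_h$, put
\[
X_i(\xi)=\frac{\mu_h^i(\xi)}{\mu_h(\xi)},\qquad x_h=\E\|X-\one\|^2 .
\]
Then $\E X=\one$, $\langle X,\one\rangle=1$, $0\le X_i\le1/\pi_i$ and
$\max_i\E|X_i-1|=2\eps_h$. It follows that $x_h\le 2q\eps_h\to0$ and, by Cauchy--Schwarz,
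that $\eps_h=O(\sqrt{x_h})$. It suffices to show that $x_h$ decays exponentially.

Let $M=e^{\tau Q}$, let $\xi,\xi'$ be independent with law $\mu_h$, and set
$A=M(X(\xi)-\one)$ and $B=M(X(\xi')-\one)$. The matrix $M$ is self-adjoint, fixes $\one$, and
has norm $e^{-\tau}$ on the orthogonal complement of $\one$. Thus $A$ and $B$ are independent,
have mean zero, are orthogonal to $\one$, and satisfy
$\E\|A\|^2=\E\|B\|^2\le e^{-2\tau}x_h$. Each $1+A_i$ is an average of the numbers
$M_{ij}/\pi_j$ with weights $\pi_jX_j(\xi)$, so it lies between two positive constants. The
same is true of $1+B_i$.

With respect to $\mu_h\otimes\mu_h$, the measure $\mu_{h+1}^i$ has density
$(1+A_i)(1+B_i)$. Averaging over $i$, the measure $\mu_{h+1}$ has density
$W=1+\langle A,B\rangle$, which is therefore bounded away from zero. Hence
\[
x_{h+1}
=\E\left[W\left\|\frac{(\one+A)(\one+B)}{W}-\one\right\|^2\right]
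=\E\left[\frac{\|A+B+AB-\langle A,B\rangle\one\|^2}{W}\right].
\]
Both $\|AB-\langle A,B\rangle\one\|$ and $|1/W-1|$ are $O(\|A\|\,\|B\|)$. As $A$ and $B$ are
bounded, the last integrand is $\|A+B\|^2+O(\|A\|^2\|B\|+\|A\|\,\|B\|^2)$. Taking
expectations and using independence,
\[
x_{h+1}\le\bigl(2e^{-2\tau}+O(\sqrt{x_h})\bigr)\,x_h .
\]
Since $2e^{-2\tau}<1$ and $x_h\to0$, the factor in parentheses is eventually bounded by a
constant less than $1$.
\end{proof}

\begin{thebibliography}{CEGM84}

\bibitem[ACH+11]{ACH11}
A.~Anandkumar, K.~Chaudhuri, D.~Hsu, S.~M. Kakade, L.~Song and T.~Zhang.
Spectral methods for learning multivariate latent tree structure.
arXiv:1107.1283, 2011.

\bibitem[CEGM84]{CEGM84}
P.~Collet, J.-P. Eckmann, V.~Glaser and A.~Martin.
Study of the iterations of a mapping associated to a spin glass model.
\emph{Comm. Math. Phys.}, 94:353--370, 1984.

\bibitem[CTAW11]{CTAW11}
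M.~J. Choi, V.~Y.~F. Tan, A.~Anandkumar and A.~S. Willsky.
Learning latent tree graphical models.
\emph{J. Mach. Learn. Res.}, 12:1771--1812, 2011.

\bibitem[DMR11]{DMR11}
C.~Daskalakis, E.~Mossel and S.~Roch.
Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture.
\emph{Probab. Theory Related Fields}, 149:149--189, 2011.

\bibitem[DR14]{DR14}
B.~Derrida and M.~Retaux.
The depinning transition in presence of disorder: a toy model.
\emph{J. Stat. Phys.}, 156:268--290, 2014.

\bibitem[ESSW99]{ESSW99}
P.~L. Erd\H{o}s, M.~A. Steel, L.~A. Sz\'ekely and T.~J. Warnow.
A few logs suffice to build (almost) all trees (I).
\emph{Random Structures Algorithms}, 14:153--184, 1999.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[JM04]{JM04}
S.~Janson and E.~Mossel.
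Robust reconstruction on trees is determined by the second eigenvalue.
\emph{Ann. Probab.}, 32:2630--2649, 2004.

\bibitem[KS66]{KS66}
H.~Kesten and B.~P. Stigum.
Additional limit theorems for indecomposable multidimensional Galton--Watson processes.
\emph{Ann. Math. Statist.}, 37:1463--1481, 1966.

\bibitem[Lee26]{Lee26}
H.~Lee.
Robust reconstruction on trees with a growing alphabet.
arXiv:2609.33263, 2026.

\bibitem[Mos01]{Mos01}
E.~Mossel.
Reconstruction on trees: beating the second eigenvalue.
\emph{Ann. Appl. Probab.}, 11:285--300, 2001.

\bibitem[Mos03]{Mos03}
E.~Mossel.
On the impossibility of reconstructing ancestral data and phylogenies.
\emph{J. Comput. Biol.}, 10(5), 2003.

\bibitem[Mos04]{Mos04}
E.~Mossel.
Phase transitions in phylogeny.
\emph{Trans. Amer. Math. Soc.}, 356:2379--2404, 2004.

\bibitem[MP03]{MP03}
E.~Mossel and Y.~Peres.
Information flow on trees.
\emph{Ann. Appl. Probab.}, 13:817--844, 2003.

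\bibitem[MRS11]{MRS11}
E.~Mossel, S.~Roch and A.~Sly.
On the inference of large phylogenies with long branches: How long is too long?
\emph{Bull. Math. Biol.}, 73:1627--1644, 2011. arXiv:1001.3480.

\bibitem[Roc11]{Roc11}
S.~Roch.
Phase transition in distance-based phylogeny reconstruction.
arXiv:1108.5781, 2011.

\bibitem[Sly08]{Sly08}
A.~Sly.
Reconstruction of symmetric Potts models.
arXiv:0811.1208, 2008.

\bibitem[Ste01]{Ste01}
M.~Steel.
My favourite conjecture.
Unpublished note, 2001.

\end{thebibliography}

\end{document}
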